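# A Short Proof of the Perturbation Bound for the Sparse Generalized Eigenvalue Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse generalized eigenvalue problem (SGEP) estimates a sparse leading eigenvector from a noisy matrix pair. The main theorem of Cai, Fang and Li bounds the error of its solution by a noise term plus a term for the missed support. We prove this bound from first principles, by applying one Cauchy–Schwarz estimate to two vectors. The proof needs no imported perturbation theorem and no auxiliary matrix pair, and it reduces both constants to their best possible values. The original statement tacitly needs its two denominators to be positive. We show that it can fail otherwise, and we give a version that allows either sign. Short proofs of lower bounds are also included.

## 1 Introduction

Let $A,B,E,F$ be real symmetric $p\times p$ matrices with $B$ positive definite, and suppose that we observe $\widetilde A=A+E$ and $\widetilde B=B+F$. The SGEP with sparsity level $k$ is

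$$\max_{\mathbf x\ne \mathbf 0}\ \frac{\mathbf x^{\mathrm T}\widetilde A\mathbf x}{\mathbf x^{\mathrm T}\widetilde B\mathbf x}\qquad\text{subject to}\quad \|\mathbf x\|_0\le k. \tag{1}$$

Write $\mathbf x_*$ for a unit maximizer and $\rho_*$ for the maximum. The target is a sparse unit eigenvector $\mathbf u_1$ belonging to the largest eigenvalue $\lambda_1$ of $(A,B)$. The question is how far $\mathbf x_*$ can be from $\mathbf u_1$.

Without the sparsity constraint, this question is classical. In [4], Davis and Kahan treat a single symmetric matrix, and in [6], Stewart treats definite pairs by means of the Crawford number. In [1], Bai and Li record residual bounds for such pairs. For the SGEP, [7] applies Stewart's results on supersets of the true support, and [3] bounds the error of an iterate whose support contains the true one. Theorem 1 of Cai, Fang and Li [2] also allows $\mathbf x_*$ to miss part of the support.

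The proof in [2] constructs a third matrix pair for which $\mathbf x_*$ is an exact eigenvector. It uses an eigenvalue perturbation theorem twice to show that this eigenvector is the leading one. It then applies a quoted $\sin\theta$ theorem for definite pairs twice, and estimates the norms and the Crawford number of the third pair. In this note, we replace all of these steps by one inequality, which is proved in a few lines. It applies directly to both $\mathbf u_1$ and $\mathbf x_*$, and their residuals give the two terms of the bound.

Section 2 fixes the definitions, Section 3 states the results, and Section 4 concludes. Proofs follow in the supplementary material, where Section 5 contains the entire proof of the main theorem.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\mathbf x\|_0=|\mathrm{supp}(\mathbf x)|$. For index sets $\mathcal I,\mathcal J$, we write $\mathbf x[\mathcal I]$ and $A[\mathcal I,\mathcal J]$ for subvectors and submatrices, and $A_{\mathcal I}=A[\mathcal I,\mathcal I]$. Eigenvalues are counted with multiplicity.

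## 2 Preliminary

**Definition 1** *For unit vectors $\mathbf x,\mathbf y$, let $\theta(\mathbf x,\mathbf y)=\arccos|\mathbf x^{\mathrm T}\mathbf y|$.*

The number $\sin\theta(\mathbf x,\mathbf y)$ is the distance from $\mathbf x$ to the line spanned by $\mathbf y$. It also equals $\|\mathbf x\mathbf x^{\mathrm T}-\mathbf y\mathbf y^{\mathrm T}\|$, so it satisfies the triangle inequality.

**Definition 2** *For symmetric $P,Q$, the Crawford number $c(P,Q)$ is the least length of the plane vector $(\mathbf w^{\mathrm T}Q\mathbf w,\ \mathbf w^{\mathrm T}P\mathbf w)$ over unit $\mathbf w$.*

For $Q$ positive definite and $\mathbf w\neq\mathbf 0$, write this plane vector as $r(\cos\psi,\sin\psi)$. Then, for every angle $\phi$,

$$\mathbf w^{\mathrm T}(Q\sin\phi-P\cos\phi)\mathbf w=r\sin(\phi-\psi),\qquad r\ge c(P,Q)\|\mathbf w\|^2,\qquad \psi=\arctan\frac{\mathbf w^{\mathrm T}P\mathbf w}{\mathbf w^{\mathrm T}Q\mathbf w}. \tag{2}$$

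## 3 Understanding the Bound through Residuals

### 3.1 On a General Pair

The only estimate we need concerns a single pair and an arbitrary vector.

**Lemma 1** *Let $P,Q$ be positive definite of order at least two. Let $\mathbf v$ be a unit leading eigenvector of $(P,Q)$, and let $\beta$ be the arctangent of the second largest eigenvalue. For every unit $\mathbf y$ and every $\phi\in(\beta,\pi/2)$,*

$$\sin\theta(\mathbf y,\mathbf v)\le\frac{\|(Q\sin\phi-P\cos\phi)\mathbf y\|}{c(P,Q)\sin(\phi-\beta)}.$$

### 3.2 On the Sparse Problem

Let $\mathcal S=\mathrm{supp}(\mathbf u_1)$ and $s=|\mathcal S|$. Call $\mathcal I$ *admissible* if $\mathcal I\supset\mathcal S$ and $|\mathcal I|\le s+k$. Put $\epsilon_{\mathcal I}=(\|E_{\mathcal I}\|^2+\|F_{\mathcal I}\|^2)^{1/2}$, and let $\epsilon$ be its maximum over admissible sets. The assumptions of [2] are the following.

**A1** Every admissible $\mathcal I$ has $\epsilon_{\mathcal I}<c(A_{\mathcal I},B_{\mathcal I})$.

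**A2** Every admissible $\mathcal I$ has $\widetilde A_{\mathcal I}$ and $\widetilde B_{\mathcal I}$ positive definite.

Let $\mathcal J=\mathrm{supp}(\mathbf x_*)$ and $\mathcal K=\mathcal S\cup\mathcal J$, so that $\mathcal K$ is admissible. We take $|\mathcal K|\ge2$, since otherwise $\mathbf x_*=\pm\mathbf u_1$. Set

$$c_{\mathcal K}=c(A_{\mathcal K},B_{\mathcal K}),\qquad \widetilde c_{\mathcal K}=c(\widetilde A_{\mathcal K},\widetilde B_{\mathcal K}),\qquad \delta=\frac{\big\|(\widetilde A-\rho_*\widetilde B)[\mathcal K\setminus\mathcal J,\mathcal J]\ \mathbf x_*[\mathcal J]\big\|}{\widetilde c_{\mathcal K}}.$$

In particular, $\delta=0$ when $\mathcal S\subset\mathcal J$. Let $\phi_1=\arctan\lambda_1$ and $\phi_*=\arctan\rho_*$. Let $\phi_2$ and $\widetilde\phi_2$ be the arctangents of the second largest eigenvalues of $(A_{\mathcal K},B_{\mathcal K})$ and $(\widetilde A_{\mathcal K},\widetilde B_{\mathcal K})$, respectively.

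**Upper bound** Theorem 1 of [2] assumes **A1**, **A2**, $\delta\cos\phi_*<1$ and

$$\phi_*>\phi_2+\arctan\epsilon+\arctan(\delta\cos\phi_*). \tag{3}$$

Its conclusion is

$$\sin\theta(\mathbf u_1,\mathbf x_*)\le\frac1{\widetilde c_{\mathcal K}}\left(\frac{\epsilon\,C_\epsilon}{c_{\mathcal K}\sin(\phi_1-\widetilde\phi_2)}+\frac{\delta\,C_\delta}{\sin(\phi_*-\widetilde\phi_2)}\right). \tag{4}$$

Both gaps in (4) must be understood to be positive. Their positivity is a hypothesis of the $\sin\theta$ theorem used in [2], and (4) can fail if either gap is negative (Section 7). Given positive gaps, **A2** alone suffices.

**Theorem 1** *Assume **A2**, and let the gaps $\phi_1-\widetilde\phi_2$ and $\phi_*-\widetilde\phi_2$ be positive. Then (4) holds with $C_\epsilon=c_{\mathcal K}$ and $C_\delta=\widetilde c_{\mathcal K}\cos\phi_*$. That is,*

$$\sin\theta(\mathbf u_1,\mathbf x_*)\le\frac{\epsilon}{\widetilde c_{\mathcal K}\sin(\phi_1-\widetilde\phi_2)}+\frac{\delta\cos\phi_*}{\sin(\phi_*-\widetilde\phi_2)}. \tag{5}$$

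**Remark:** The argument of [2] gives $C_\epsilon=\sqrt{2(\|A_{\mathcal K}\|^2+\|B_{\mathcal K}\|^2)}\ge\sqrt2\,c_{\mathcal K}$ and a constant $C_\delta\ge2\widetilde c_{\mathcal K}\cos\phi_*$. Thus (5) improves both terms. Example 3 shows that neither term of (5) can be multiplied by a constant smaller than one.

The signs of the gaps need not be checked in advance.

**Corollary 1** *Assume **A1** and **A2**. Suppose that either $k\ge s$ or*

$$\phi_*>\phi_2+\arcsin(\epsilon_{\mathcal K}/c_{\mathcal K}). \tag{6}$$

*Then (5) holds with absolute values in the denominators, where a fraction with zero denominator is read as $+\infty$.*

For $k\ge s$, condition (3) can therefore be dropped. For $k<s$, its last term can be dropped, but its term $\arctan\epsilon$ needs the correction made in (6). Example 2 shows that a correction is necessary, whether $\epsilon$ in (3) is read as an absolute or a relative noise level.

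**Lower bound** For an index set $\mathcal I$, let $N_{\mathcal I}=(\|A_{\mathcal I}\|^2+\|B_{\mathcal I}\|^2)^{1/2}$ and $\kappa_{\mathcal I}=\|B_{\mathcal I}\|\,\|B_{\mathcal I}^{-1}\|$.

**Theorem 2**

**Case (a)** *Let $\lambda_1$ be simple. Fix $\mathcal I\supset\mathcal S$ with $2\le|\mathcal I|\le k$, and let $\beta$ be the arctangent of the second largest eigenvalue of $(A_{\mathcal I},B_{\mathcal I})$. As $\epsilon\to0$, there are perturbations of level $\epsilon$ for which $\delta=0$ and*

$$\sin\theta(\mathbf u_1,\mathbf x_*)\ge\frac{(1-o(1))\,\epsilon}{\kappa_{\mathcal I}N_{\mathcal I}\sin(\phi_1-\beta)}.$$

**Case (b)** *If $\epsilon=0$, then $\sin\theta(\mathbf u_1,\mathbf x_*)\ge \delta\,c_{\mathcal K}\cos\phi_1/(\sqrt{\kappa_{\mathcal K}}\,N_{\mathcal K})$.*

Case (a) is the bound of [2, Theorem 2(a)], with the index set fixed in advance and $\kappa$ in place of $\sqrt2\,\kappa^{3/2}$. Case (b) of that theorem involves a gap factor and matrices that its statement leaves unspecified. We do not reprove it in that form. Our Case (b) is an explicit bound of the same order in $\delta$.

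**Relation to earlier work** The inequality in Lemma 1 is not new: it is a one-sided case of the residual bound stated by Bai and Li [1]. Our proof combines the polar angles of Stewart [6] with the classical device of testing a residual against the component of a vector outside an eigenspace [4, 5]. A bound like the first term of (5) is in [6, Theorem 4.3], and the arcsine estimate behind (6) is also from [6]. From [2] we keep the restriction to $\mathcal K$ and the triangle inequality through the leading eigenvector of the restricted noisy pair. The perturbation in Theorem 2(a) adapts the one in their Lemma 2. What this note adds is the short self-contained derivation of (4), its sharp constants, the treatment of the signs, and the direct arguments for Theorem 2.

## 4 Conclusion

The two terms in the perturbation bound for the SGEP are the residuals of $\mathbf u_1$ and $\mathbf x_*$ for one restricted pair. Estimating them in the same way shortens the proof and makes the constants sharp. The penalized estimator and the algorithm of [2] are outside the scope of this note.

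## References

[1] Z. Bai and R.-C. Li. Stability and accuracy assessments. In Chapter 5 of *Templates for the Solution of Algebraic Eigenvalue Problems: A Practical Guide*. SIAM, 2000.

[2] Y. Cai, G. Fang, and P. Li. A note on sparse generalized eigenvalue problem. *NeurIPS*, 2021.

[3] Y. Cai and P. Li. An inverse-free truncated Rayleigh–Ritz method for sparse generalized eigenvalue problem. *AISTATS*, 2020. arXiv:2003.10897.

[4] C. Davis and W. M. Kahan. The rotation of eigenvectors by a perturbation. III. *SIAM J. Numer. Anal.*, 7:1–46, 1970.

[5] B. N. Parlett. *The Symmetric Eigenvalue Problem*. SIAM, 1998.

[6] G. W. Stewart. Perturbation bounds for the definite generalized eigenvalue problem. *Linear Algebra Appl.*, 23:69–85, 1979.

[7] K. M. Tan, Z. Wang, H. Liu, and T. Zhang. Sparse generalized eigenvalue problem: optimal statistical rates via truncated Rayleigh flow. *J. R. Stat. Soc. B*, 80, 2018. arXiv:1604.08697.

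# Supplementary Material

**Outline.** Section 5 proves the main theorem. Section 6 proves Corollary 1 and Theorem 2, and Section 7 gives the examples.

## 5 Proof of the Upper Perturbation Bound

**Proof of Lemma 1** Put $M=Q\sin\phi-P\cos\phi$, and write $\mathbf y=\alpha\mathbf v+\mathbf w$ with $\mathbf w^{\mathrm T}Q\mathbf v=0$. Then $\sin\theta(\mathbf y,\mathbf v)\le\|\mathbf w\|$, so we may assume $\mathbf w\ne\mathbf 0$. Since $P\mathbf v$ is a multiple of $Q\mathbf v$, we have $\mathbf w^{\mathrm T}M\mathbf v=0$. Since $\mathbf w$ is a combination of the other vectors in a $Q$-orthogonal eigenbasis containing $\mathbf v$, its angle $\psi$ in (2) lies in $(0,\beta]$. Hence $0<\phi-\beta\le\phi-\psi<\pi/2$, and (2) gives

$$c(P,Q)\,\|\mathbf w\|^2\sin(\phi-\beta)\ \le\ \mathbf w^{\mathrm T}M\mathbf w\ =\ \mathbf w^{\mathrm T}M\mathbf y\ \le\ \|\mathbf w\|\,\|M\mathbf y\|.$$

Divide by $c(P,Q)\|\mathbf w\|\sin(\phi-\beta)$. ∎

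**Proof of Theorem 1** Restrict all matrices and vectors to $\mathcal K$, and put $M(\phi)=\widetilde B\sin\phi-\widetilde A\cos\phi$. The equation $A\mathbf u_1=\lambda_1B\mathbf u_1$ still holds because $\mathcal S\subset\mathcal K$. Therefore

$$\|M(\phi_1)\mathbf u_1\|=\|(F\sin\phi_1-E\cos\phi_1)\mathbf u_1\|\le\epsilon.$$

The vector $\mathbf x_*$ maximizes the quotient (1) among vectors supported in $\mathcal J$, so $(\widetilde A-\rho_*\widetilde B)\mathbf x_*$ vanishes on $\mathcal J$. By the definition of $\delta$,

$$\|M(\phi_*)\mathbf x_*\|=\|(\widetilde A-\rho_*\widetilde B)\mathbf x_*\|\cos\phi_*=\widetilde c_{\mathcal K}\,\delta\cos\phi_*.$$

Apply Lemma 1 to the pair $(\widetilde A,\widetilde B)$, first with $(\mathbf y,\phi)=(\mathbf u_1,\phi_1)$ and then with $(\mathbf y,\phi)=(\mathbf x_*,\phi_*)$. Since $\sin\theta(\mathbf u_1,\mathbf x_*)\le\sin\theta(\mathbf u_1,\mathbf v)+\sin\theta(\mathbf x_*,\mathbf v)$, adding the two bounds gives (5). ∎

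## 6 Proofs of Corollary 1 and Theorem 2

**Proof of Corollary 1** Keep the restriction to $\mathcal K$ and the notation $M(\phi)$. For unit $\mathbf w$, the plane vectors of Definition 2 for $(A,B)$ and $(\widetilde A,\widetilde B)$ differ by at most $\epsilon_{\mathcal K}$. The first has length at least $c_{\mathcal K}>\epsilon_{\mathcal K}$, so their angles differ by at most $\arcsin(\epsilon_{\mathcal K}/c_{\mathcal K})$. By the min–max principle, the same holds for $\phi_2$ and $\widetilde\phi_2$. Thus (6) implies $\phi_*>\widetilde\phi_2$.

Theorem 1 covers positive gaps, and the case $\phi_1=\widetilde\phi_2$ is trivial. In the two remaining cases, we show that the first term of the bound is at least one.

- *Case $\phi_1<\widetilde\phi_2$.* Let $\mathbf w$ be a unit eigenvector of $(\widetilde A,\widetilde B)$ for $\tan\widetilde\phi_2$. Since $B\sin\phi_1-A\cos\phi_1$ is positive semidefinite, (2) gives
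$$-\epsilon\le\mathbf w^{\mathrm T}M(\phi_1)\mathbf w\le-\widetilde c_{\mathcal K}\,|\sin(\phi_1-\widetilde\phi_2)|.$$
- *Case $\phi_*\le\widetilde\phi_2<\phi_1$.* Here (6) fails, so $k\ge s$ and $\mathbf u_1$ is feasible in (1). Its angle for $(\widetilde A,\widetilde B)$ therefore lies in $(0,\phi_*]$, and (2) gives
$$\epsilon\ge\mathbf u_1^{\mathrm T}M(\phi_1)\mathbf u_1\ge\widetilde c_{\mathcal K}\sin(\phi_1-\widetilde\phi_2).$$

This completes the proof. ∎

**Proof of Theorem 2**

**Case (a)** Work in $\mathbb R^p$ and put $M_0=B\sin\phi_1-A\cos\phi_1$, so that $M_0\mathbf u_1=\mathbf 0$. Let $\mathbf w$ be a unit eigenvector of $(A_{\mathcal I},B_{\mathcal I})$ for $\tan\beta$, extended by zeros. Set $\mathbf h=\mathbf w-(\mathbf u_1^{\mathrm T}\mathbf w)\mathbf u_1$ and $\mathbf z=\mathbf h/\|\mathbf h\|$. From $\mathbf w^{\mathrm T}B\mathbf u_1=0$ we get $\mathbf h^{\mathrm T}B\mathbf h\ge\mathbf w^{\mathrm T}B\mathbf w$, and hence $\|\mathbf h\|^2\ge1/\kappa_{\mathcal I}$. By (2),

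$$0<m:=\mathbf z^{\mathrm T}M_0\mathbf z=\frac{\mathbf w^{\mathrm T}M_0\mathbf w}{\|\mathbf h\|^2}\le\kappa_{\mathcal I}N_{\mathcal I}\sin(\phi_1-\beta).$$

Take $G=\epsilon(\mathbf u_1\mathbf z^{\mathrm T}+\mathbf z\mathbf u_1^{\mathrm T})$, $E=G\cos\phi_1$ and $F=-G\sin\phi_1$. This perturbation has level $\epsilon$, and $\widetilde B$ is positive definite for small $\epsilon$. With $\tau=(\rho_*-\lambda_1)\cos\phi_1$, we have

$$(\widetilde A-\rho_*\widetilde B)\cos\phi_1=G-M_0-\tau\widetilde B. \tag{7}$$

The vector $\mathbf y=\mathbf u_1+(\epsilon/m)\mathbf z$ is feasible in (1). Thus (7) gives $\tau\,\mathbf y^{\mathrm T}\widetilde B\mathbf y\ge\mathbf y^{\mathrm T}(G-M_0)\mathbf y=\epsilon^2/m$.

In particular $\rho_*>\lambda_1$, so every limit point of $\mathbf x_*$ as $\epsilon\to0$ is a leading eigenvector of $(A,B)$. After choosing signs, $\mathbf x_*\to\mathbf u_1$. For small $\epsilon$ we then have $\mathcal S\subset\mathcal J$, so $\delta=0$ and $\mathbf u_1^{\mathrm T}(\widetilde A-\rho_*\widetilde B)\mathbf x_*=0$. By (7), the last equation says $\epsilon\,\mathbf z^{\mathrm T}\mathbf x_*=\tau\,\mathbf u_1^{\mathrm T}\widetilde B\mathbf x_*$. Consequently,

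$$\sin\theta(\mathbf u_1,\mathbf x_*)\ge\mathbf z^{\mathrm T}\mathbf x_*\ge\frac{\epsilon}{m}\cdot\frac{\mathbf u_1^{\mathrm T}\widetilde B\mathbf x_*}{\mathbf y^{\mathrm T}\widetilde B\mathbf y}=(1-o(1))\frac{\epsilon}{m}. \tag{8}$$

**Case (b)** Restrict to $\mathcal K$, where the two pairs coincide. Put $\mathbf h=\mathbf x_*-(\mathbf u_1^{\mathrm T}\mathbf x_*)\mathbf u_1$ and $\Pi=I-B\mathbf x_*\mathbf x_*^{\mathrm T}/(\mathbf x_*^{\mathrm T}B\mathbf x_*)$. Then

$$(A-\rho_*B)\mathbf x_*=\Pi(A-\lambda_1B)\mathbf x_*=\Pi(A-\lambda_1B)\mathbf h.$$

The left side has norm $c_{\mathcal K}\delta$. On the right, $\|\mathbf h\|=\sin\theta(\mathbf u_1,\mathbf x_*)$ and $\|A-\lambda_1B\|\le N_{\mathcal K}/\cos\phi_1$. Finally, $\|\Pi\|\le\sqrt{\kappa_{\mathcal K}}$ because $B^{-1/2}\Pi B^{1/2}$ is an orthogonal projector. ∎

## 7 Examples on Signs and Sharpness

The first two examples satisfy every printed hypothesis of [2, Theorem 1]. Both have $c_{\mathcal K}=1$, so the absolute and relative noise levels agree.

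**Example 1** [***Negative first gap***] Let $p=k=2$, $B=\widetilde B=I$, $\mathbf u_1=(1,1)^{\mathrm T}/\sqrt2$, $A=0.1\,\mathbf u_1\mathbf u_1^{\mathrm T}$ and $E=0.2\,I$. Then $\mathbf x_*=\mathbf u_1$ and $\delta=0$, and (3) reads $\arctan0.3>\arctan0.2$. However, $\phi_1=\arctan0.1<\arctan0.2=\widetilde\phi_2$, so the right side of (4) is negative.

**Example 2** [***Negative second gap***] Let $p=5$ and $k=1$. Take $U=\mathrm{diag}(H,1)$, where $H$ is a $4\times4$ orthogonal matrix with entries $\pm\frac12$. Define the real matrices $A,B$ by

$$B+\mathrm iA=U\,\mathrm{diag}(z_1,\dots,z_5)\,U^{\mathrm T},\qquad (z_1,\dots,z_5)=\tfrac1{\sqrt2}(1+2\mathrm i,\ 1+\mathrm i,\ 2+\mathrm i,\ 2+\mathrm i,\ 1+\mathrm i).$$

Here $\lambda_1=2$ and $\mathcal S=\{1,2,3,4\}$. For small $\epsilon>0$, choose $\Delta\in\mathbb C$ with $|\Delta|=\epsilon$ and $\arg(z_2+\Delta)=\pi/4+\arcsin\epsilon$. By continuity, choose $t\in(0,1)$ with

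$$\pi/4+\arctan\epsilon<\arg(z_5+t\Delta)<\pi/4+\arcsin\epsilon.$$

Form $\widetilde B+\mathrm i\widetilde A$ by replacing $z_2$ and $z_5$ with $z_2+\Delta$ and $z_5+t\Delta$. The noise level is $\epsilon$, and **A1** and **A2** hold. The first four coordinate vectors have quotient $5/6+O(\epsilon)$, while the fifth has quotient above one. Hence $\mathbf x_*=\mathbf e_5$, $\delta=0$, $\phi_2=\pi/4$ and $\phi_*=\arg(z_5+t\Delta)$.

Thus (3) holds, although $\phi_*<\widetilde\phi_2=\pi/4+\arcsin\epsilon$. The left side of (4) equals one. Its right side is $O(\epsilon)$, with or without absolute values.

**Example 3** [***Sharpness***] Let $p=2$ and $B=I$. Let $A$ have eigenvalues $\lambda_1>\lambda_2>0$, with $\mathbf u_1=(\cos t,\sin t)^{\mathrm T}$ and $0<t<\pi/4$. Then $c_{\mathcal K}=1/\cos\phi_2$.

For $k=2$, the construction in Theorem 2(a) has $m=c_{\mathcal K}\sin(\phi_1-\phi_2)$ and $\delta=0$. By (8), the ratio of the two sides of (5) tends to one as $\epsilon\to0$.

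For $k=1$ and $\epsilon=0$, we have $\mathbf x_*=\mathbf e_1$, $c_{\mathcal K}\delta=(\lambda_1-\lambda_2)\sin t\cos t$ and $\rho_*-\lambda_2=(\lambda_1-\lambda_2)\cos^2t$. Inequality (5) becomes $\sin t\le\tan t$, and the ratio tends to one as $t\to0$.
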